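\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\DeclareMathOperator{\im}{Im}

\title{A bulk local semicircle law with sharp exponent for the normalized Laplacian of Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mathcal L$ be the normalized Laplacian of $G(n,p)$, where $d=np\to\infty$ and $p$ is bounded away from $1$. Chen, Chen and Zhu proved the global semicircle law for $H=\sqrt{d/(1-p)}\,(I-\mathcal L)$. Under the same assumptions, we find the scale down to which this law holds in the bulk. Fix $E\in(0,2)$ and $\varepsilon\in(0,1)$, and put $\ell=\max\{1/n,\exp(-\pi d^{3/2}/(2E))\}$. With high probability, the nonzero eigenvalues of $H$ follow the semicircle law simultaneously on all subintervals of $[-E,E]$ of length at least $\ell^{1-\varepsilon}$, and this fails at length $\ell^{1+\varepsilon}$. We also show that $d=(\frac{2E}{\pi}\log n)^{2/3}$ is the sharp threshold for complete delocalization of all eigenvectors with eigenvalues in $[-E,E]\setminus\{0\}$. On the giant component, both results hold with $\pi$ replaced by $2\pi$.
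\end{abstract}

\section{Introduction}

A limit theorem for the empirical spectral distribution of a random matrix counts eigenvalues in intervals of fixed length. A local law counts them in intervals that shrink with the dimension, and usually shows that the eigenvectors are spread out as well. In a sparse random graph, rare subgraphs create multiple eigenvalues and localized eigenvectors, so a local law may break down well above the mean eigenvalue spacing. Where it breaks down depends on which matrix is attached to the graph.

We study this question for the normalized Laplacian
\[
\mathcal L=I-D^{-1/2}AD^{-1/2}
\]
of the Erd\H{o}s--R\'enyi graph $G(n,p)$. Here $A$ is the adjacency matrix, $D$ is the diagonal matrix of degrees, and $D^{-1/2}$ is set to zero at isolated vertices. Throughout, $d=np$.

\subsection*{Local laws for random graphs}

For the adjacency matrix, the local semicircle law was proved by Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} under a polylogarithmic lower bound on $d$, and by He, Knowles and Marcozzi \cite{HKM} down to $d\ge C\log n$. Alt, Ducatez and Knowles \cite{ADK} proved complete delocalization in the bulk, away from zero, down to $d\ge C\sqrt{\log n}$. They showed that this order is optimal by means of ``tuning forks'' made of two stars. Henheik and Knowles \cite{HK} obtained optimal bulk delocalization for $d\gtrsim(\log n)^2$. For arbitrary $d\to\infty$, Bourgade, Cipolloni, Henheik, Huang and Knowles \cite{BCHHK} recently proved bulk universality, and a local law on every scale $\gg1/n$, around a randomly chosen energy. Averaging over the energy avoids the exceptional intervals, which a uniform law has to include. For the combinatorial Laplacian $D-A$, Huang and Landon \cite{HL} proved a local law when $d\ge n^{\delta}$.

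\subsection*{The normalized Laplacian}

Jiang \cite{Jiang} proved the global semicircle law for $\mathcal L$ when $d\gg\log n$. The closest earlier result to ours is that of Chen, Chen and Zhu \cite{CCZ}, who extended it to all $d\to\infty$ and so confirmed a prediction of Akara-pipattana and Evnin \cite{AE}. They compare $\mathcal L$ with the adjacency matrix, at a cost of $O(d^{-1/2})$ in the bounded Lipschitz metric after rescaling.

We keep the assumptions of \cite{CCZ} and prove the law uniformly over all bulk intervals, down to a length that is either exponentially small in $d^{3/2}$ or close to $1/n$. The constant in the exponent is sharp. It also yields a sharp threshold for delocalization, at $d$ of order $(\log n)^{2/3}$ rather than the order $\sqrt{\log n}$ found for $A$. These results leave out the eigenvalue $1$ of $\mathcal L$, which corresponds to the kernel of $A$.

The exponent $3/2$ has a simple origin. The bulk eigenvalues of $I-\mathcal L$ have order $d^{-1/2}$. On a tree with $k$ vertices, the nonzero eigenvalues of $I-\mathcal L$ have modulus at least $\sin(\pi/(2k))$, and paths of even order nearly attain this bound. A tree therefore needs about $\pi\sqrt d/(2E)$ vertices to produce an eigenvalue in $(0,E/\sqrt d\,]$, and cutting off each vertex from the rest of the graph costs a factor of about $e^{-d}$. The main task is to show that there is no cheaper obstruction.

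\subsection*{The giant component}

Random walks on a sparse graph are usually studied on its giant component, so we treat this case too. Removing the small components does not remove the obstruction. Isolated paths are replaced by pairs of pendant paths at a common vertex, and the constant in the exponent doubles.

\subsection*{Notation}

We write $\GG$ for the random graph on $[n]=\{1,\dots,n\}$, $d_x$ for the degree of $x$, and $\msc$ for the semicircle law on $[-2,2]$. An event holds \emph{with high probability} if its probability tends to $1$, and \emph{with overwhelming probability} if its probability is $1-O(n^{-Q})$ for every fixed $Q$. Positive constants $c,C$ may depend on the fixed parameters, and $n$ is always large enough. The Euclidean and operator norms are written $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm.

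\subsection*{Organization of the paper}

Section~\ref{sec:main} contains the results, and Section~\ref{sec:prelim} collects resolvent identities and two standard tools. The local law and delocalization are proved in Section~\ref{sec:proof}, and their optimality in Section~\ref{sec:sharp}.

\section{Main Results}\label{sec:main}

We assume throughout that, for some fixed $\varepsilon_0>0$,
\begin{equation}\label{ass}
d=np\to\infty,\qquad p\le1-\varepsilon_0 .
\end{equation}
Let $H=\sqrt{d/(1-p)}\,(I-\mathcal L)$. Put $V_1=[n]$, and let $V_2$ be the vertex set of a largest component of $\GG$. For $\iota\in\{1,2\}$, let $H_\iota$ be the restriction of $H$ to $V_\iota$. Let $\mathcal N_\iota(J)$ be the number of \emph{nonzero} eigenvalues of $H_\iota$ in $J$, counted with multiplicity. For $E\in(0,2)$, define
\[
\ell_\iota=\max\Big\{\frac1n,\ \exp\Big(-\frac{\iota\pi d^{3/2}}{2E}\Big)\Big\}.
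\]

\subsection{Local law and delocalization}

\begin{theorem}[Local semicircle law for $\mathcal L$]\label{thm:law}
Assume \eqref{ass}, and fix $E\in(0,2)$, $\varepsilon\in(0,1)$ and $\iota\in\{1,2\}$. Then
\[
\sup_J\left|\frac{\mathcal N_\iota(J)}{n\,\msc(J)}-1\right|\longrightarrow0\quad\text{in probability},
\]
where $J$ ranges over all intervals in $[-E,E]$ with $|J|\ge\ell_\iota^{1-\varepsilon}$.
\end{theorem}

\begin{remark}[Comparison with \cite{CCZ}]
Taking $\iota=1$ and $J$ fixed, and then letting $E\uparrow2$, recovers \cite[Theorem 1]{CCZ}, because the spectral distribution has total mass one. Our proof does not use that theorem. We make no claim about short intervals at the edges $\pm2$.
\end{remark}

\begin{remark}[The kernel]
The intervals may contain $0$, but the eigenvalue $0$ cannot be counted in general. If $d\le\frac12\log n$, the isolated vertices alone give $H$ about $ne^{-d}$ zero eigenvalues, and $e^{-d}\gg\ell_1^{1-\varepsilon}$ for $\varepsilon<1/2$.
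\end{remark}

\begin{theorem}[Complete delocalization]\label{thm:deloc}
In the setting of Theorem~\ref{thm:law}, suppose that $d^{3/2}\ge(1+\varepsilon)\frac{2E}{\iota\pi}\log n$. Then, with high probability, every unit eigenvector $u$ of $H_\iota$ with eigenvalue in $[-E,E]\setminus\{0\}$ satisfies $\|u\|_\infty^2\le n^{-1+\varepsilon}$.
\end{theorem}

The hypothesis remains true when $\varepsilon$ is decreased, so the bound is in fact $n^{-1+o(1)}$.

\subsection{Optimality}

\begin{theorem}[Sharpness of the scale and of the threshold]\label{thm:sharp}
In the setting of Theorem~\ref{thm:law}, the following hold with high probability.
\begin{itemize}
\item[(a)] Some interval $J\subset[-E,E]$ of length $\ell_\iota^{1+\varepsilon}$ satisfies $\mathcal N_\iota(J)\ge\ell_\iota^{-\varepsilon/2}\,n\,\msc(J)$.
\item[(b)] If $d^{3/2}\le(1-\varepsilon)\frac{2E}{\iota\pi}\log n$, then $H_\iota$ has an eigenvector with eigenvalue in $(0,E]$ that is supported on $O(\sqrt d)$ vertices.
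\end{itemize}
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

Fix $E,\varepsilon,\iota$, and set
\[
\ell=\ell_\iota,\qquad \ell_*=\exp\Big(-\frac{\iota\pi d^{3/2}}{2E}\Big),\qquad \sigma=\sqrt{d(1-p)},\qquad r=2\lceil(\log n)^2\rceil .
\]
We use the classical fact that $|V_2|=n-o(n)$ with high probability \cite{Bol}. The spectral parameter $z$, with $\eta=\im z$, ranges over
\[
\mathbf S=\{z:\ |\mathrm{Re}\,z|\le E,\ n^{-1+\varepsilon/4}\le\eta\le1\}.
\]
The Stieltjes transform $m=m(z)$ of $\msc$ solves $m^2+zm+1=0$. On $\mathbf S$ it is Lipschitz, with $|m|\le1$ and $\im m\ge c_0$ for some $c_0=c_0(E)>0$. Since $s^2+zs+1=(s-m)(s+z+m)$, we have
\begin{equation}\label{stab}
|s-m|\le c_0^{-1}|s^2+zs+1|\qquad\text{whenever }\im s\ge0 .
\end{equation}

Let $\hat D=\operatorname{diag}(\max\{d_x,1\})$ and $\alpha=\hat D/d$, so that $H=\alpha^{-1/2}(A/\sigma)\alpha^{-1/2}$. Define
\[
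M=A/\sigma-z\alpha,\qquad G=M^{-1},\qquad R=(H-z)^{-1}=\alpha^{1/2}G\alpha^{1/2}.
\]
The matrix $G$ is symmetric, and on $\mathbf S$,
\begin{equation}\label{ward}
\eta\,G^*\alpha G=(\im G_{xy})_{x,y},\qquad \|G\|\le\frac1{\eta\min_x\alpha_x}\le\frac d\eta,\qquad\|\partial_zG\|\le n^3 .
\end{equation}

Given a vertex $x$, a prime denotes the corresponding object for $\GG'=\GG-x$, with the same $d$ and $\sigma$. Let $N$ be the set of neighbors of $x$ and $a$ its indicator vector. They are independent of $\GG'$. Let $P$ be the coordinate projection onto the vertices of $N$ that are not isolated in $\GG'$. Deleting row and column $x$ from $M$ leaves $M'-\frac zdP$, whose inverse we call $\tilde G$. The Schur complement formula and the resolvent identity give, for $y,y'\ne x$,
\begin{gather}
-\frac1{G_{xx}}=z\alpha_x+\frac{a^{T}\tilde Ga}{\sigma^2},\qquad G_{yx}=-G_{xx}\frac{(\tilde Ga)_y}{\sigma},\label{schur}\\
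G_{yy'}=\tilde G_{yy'}+\frac{G_{yx}G_{xy'}}{G_{xx}},\qquad \tilde G=G'+\frac zd\,\tilde GPG'.\label{minor}
\end{gather}

For a finite measure $\mu$ on $\mathbb R$, write $\mathsf P\mu(z)=\int\frac{\im z}{|\lambda-z|^2}\,d\mu(\lambda)$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $J$ be an interval with endpoints $t_1<t_2$, let $\eta>0$, and put $\eta'=\sqrt{\eta|J|}$. Then
\[
\Big|\mu(J)-\frac1\pi\int_J\mathsf P\mu(t+i\eta)\,dt\Big|\le2\eta'\big(\mathsf P\mu(t_1+i\eta')+\mathsf P\mu(t_2+i\eta')\big).
\]
\end{lemma}

\begin{proof}
It is enough to treat a unit mass at a point $\lambda$, at distance $\delta$ from $\{t_1,t_2\}$. The left side is at most $1$. It is also at most $\eta|J|/\delta^2$ if $\lambda\notin J$, and at most $2\eta/(\pi\delta)\le\eta|J|/\delta^2$ if $\lambda\in J$. Hence it is at most $2\eta'^2/(\delta^2+\eta'^2)$.
\end{proof}

The next bounds are contained in \cite[Propositions 3.1 and 3.5]{HKM}.

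\begin{lemma}[Large deviations]\label{lem:ld}
Let $1\le\sigma\le\sqrt n$, and let $(X_y)$ be at most $n$ independent centered variables with $\E|X_y|^j\le n^{-1}\sigma^{2-j}$ for all $j\ge2$. For even $r$ and deterministic complex coefficients $b_y$ and $b_{yy'}=b_{y'y}$,
\begin{align*}
\Big\|\sum_yb_yX_y\Big\|_r&\le2r\max\Big\{\Big(\frac1n\sum_y|b_y|^2\Big)^{1/2},\ \frac{\max|b_y|}\sigma\Big\},\\
\Big\|\sum_{y\ne y'}b_{yy'}X_yX_{y'}\Big\|_r&\le16r^2\max\Big\{\max_y\Big(\frac1n\sum_{y'}|b_{yy'}|^2\Big)^{1/2},\ \frac{\max|b_{yy'}|}{\sigma^2}\Big\}.
\end{align*}
\end{lemma}

\section{Proof of Theorems~\ref{thm:law} and \ref{thm:deloc}}\label{sec:proof}

By passing to subsequences, we may assume that $d\le(\log n)^{10}$ for all $n$, or that $d>(\log n)^{10}$ for all $n$. The first case is the main one. There, Lemma~\ref{lem:sparse} shows that $G_{xx}$ is close to $m$ at most vertices, and that a large $R_{xx}$ is very unlikely unless $d_x$ is small. Vertices of small degree form clusters. The deterministic Lemma~\ref{lem:uc} bounds an eigenvector on a cluster by its values nearby, provided the cluster is not too large. The size limit in that lemma determines $\ell$. The second case is covered by Lemma~\ref{lem:dense}, which adapts the usual continuity argument of \cite{EKYY,HKM}.

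The idea of deriving the self-consistent equation on typical vertices only is due to Alt, Ducatez and Knowles \cite{ADK}; see also Arras and Bordenave \cite{AB} for Galton--Watson trees. Step~2 in the proof of Lemma~\ref{lem:sparse} is in the spirit of Chatterjee's treatment of mean-field equations \cite{Cha}. The first rule used to prove Lemma~\ref{lem:uc} is a quantitative form of zero forcing \cite{AIM}.

\begin{lemma}[Sparse regime]\label{lem:sparse}
Let $d\le(\log n)^{10}$ and $\omega=\min\{d^{3/5},\sqrt{\log n}\}$.
\begin{itemize}
\item[(a)] With overwhelming probability, for every $z\in\mathbf S$, all but at most $15e^{-2\omega}n$ vertices satisfy $|G_{xx}-m|\le Cd^{-1/7}$.
\item[(b)] There is a constant $C_1\geq1$ such that, for all fixed $\gamma\in(0,1/2]$ and $Q>0$,
\[
\sup_{z\in\mathbf S}\PP\big(d_x\ge\gamma d,\ |R_{xx}(z)|>C_1\big)=O(\ell^Q).
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Dense regime]\label{lem:dense}
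If $d>(\log n)^{10}$, then $\sup_{z\in\mathbf S}\max_x|R_{xx}-m|\le C/\log n$ with overwhelming probability.
\end{lemma}

For a vertex set $F$, let $F^+$ be the set of vertices at distance $1$ or $2$ from $F$. A maximum over the empty set is $0$.

\begin{lemma}[Unique continuation]\label{lem:uc}
Let $d$ be large, let $k\le d/2$ be a positive integer, and let $F$ be a set of at most $\iota k$ vertices of a finite graph. Assume that the edges meeting $F$ form a forest, and that all vertices within distance $1$ of $F$ have degree at most $d^2$. If $\iota=2$, assume also that $F$ contains no connected component of the graph. If $Af=\theta\hat Df$ with $f$ real and $0<|\theta|\le\sin\frac{\pi}{2k}-\frac1d$, then
\[
\max_F|f|\le d^{5|F|}\max_{F^+}|f| .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sparse}}

Fix $z\in\mathbf S$ and a vertex $x$; all estimates are uniform in both. Put
\[
L=(\log n)^{11},\qquad\zeta=L^{-2},\qquad\xi=e^{-3\omega},\qquad\tau=d^{-1/7}.
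\]
Note that $\PP(|N|>L)\le e^{-L}$, $e^\omega=n^{o(1)}$ and $d=e^{o(\omega)}$.

\medskip\noindent\textbf{Step 1: a bound at one vertex.}
Let $B=\{y\ne x:|G'_{yy}-m|>c_0/2\}$ and $\delta=|B|/(n-1)$. We show that there is $C_1\ge1$ such that, for each fixed $\gamma\in(0,1/2]$,
\begin{equation}\label{onevertex}
\PP\big(d_x\ge\gamma d,\ |R_{xx}|>C_1\,\big|\,\GG'\big)\le(16\delta)^{\gamma d/4}+n^{-cd}+e^{-L}\qquad\text{if }\delta\le1/16 .
\end{equation}

Condition on $\GG'$, and use the inner product $\langle f,h\rangle_*=\eta f^*\alpha'h$. By \eqref{ward}, $\langle G'e_y,G'e_{y'}\rangle_*=\im G'_{yy'}$. The matrix $U=\eta G'^*\alpha'=\alpha'^{-1/2}(\eta R'^*)\alpha'^{1/2}$ is a contraction for $\|\cdot\|_*$, and $\langle G'e_y,h\rangle_*=(Uh)_y$. For a vertex set $S$, let
\[
W(S)=\operatorname{span}\{G'e_v,\ UG'e_v:\ v\in S\}.
\]
Say that $y$ is \emph{linked to} $S$ if $|h_y|>\zeta\|h\|_*$ for some $h\in W(S)$. Two distinct vertices form a \emph{linked pair} if one is linked to the singleton of the other. If $y\neq y'$ do not form a linked pair, then
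\begin{equation}\label{unlinked}
|G'_{yy'}|\le\zeta(\im G'_{y'y'})^{1/2}.
\end{equation}
Take a $*$-orthonormal basis $(h^{(i)})$ of $W(S)$. A vertex $y$ linked to $S$ has $\sum_i|h^{(i)}_y|^2>\zeta^2$, whereas $\sum_i\|h^{(i)}\|^2\le2|S|d/\eta$. So at most $n^{1-\varepsilon/5}$ vertices are linked to any given $S$ with $|S|\le L$, and there are at most $n^{2-\varepsilon/5}$ linked pairs.

Given $|N|=j$, the set $N$ is uniform, so $|N\cap B|\ge j/4$ has probability at most $2^j\delta^{j/4}=(16\delta)^{j/4}$. Now start from $S=N\cap B$. As long as $N\setminus S$ contains a vertex linked to $S$ or a linked pair, move one such vertex or pair into $S$. Condition on $N\cap B$ and take a union bound over all sequences of moves. The probability that $|N|\le L$ and at least $t$ moves occur is at most
\[
\big(pn^{1-\varepsilon/5}+p^2n^{2-\varepsilon/5}\big)^t\le n^{-\varepsilon t/6}.
\]
Take $t=\lceil\gamma d/8\rceil$. Outside an event whose probability is bounded by the right side of \eqref{onevertex}, $d_x\ge\gamma d$ implies that $|N|\le L$ and that the final set $N_0=N\setminus S$ has at least $|N|/2$ elements. This set is disjoint from $B$, contains no linked pair, and contains no vertex linked to $S$.

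We check that these properties bound $R_{xx}$. Let $g=(G_{yx})_{y\ne x}$. The equation $MGe_x=e_x$ gives $g=G'b$, where
\begin{equation}\label{bvec}
b=-\frac{G_{xx}}\sigma a+\frac zdPg
\end{equation}
is supported on $N$. Let $b_0$ be the restriction of $b$ to $N_0$, and $h=G'(b-b_0)$. Both $h$ and $Uh$ lie in $W(S)$. Together with \eqref{unlinked}, this gives
\begin{gather*}
\|G'b_0\|_*^2\ge(c_0/2-2\zeta L)\|b_0\|^2,\qquad|\langle G'b_0,h\rangle_*|\le\zeta\sqrt L\,\|b_0\|\,\|h\|_*,\\
\|g|_{N_0}\|\le C\|b_0\|+\|h\|_* .
\end{gather*}
By \eqref{ward} and $\alpha\ge\alpha'$, we have $\im G_{xx}\ge\|g\|_*^2\ge c(\|b_0\|^2+\|h\|_*^2)$. Restricting \eqref{bvec} to $N_0$, we obtain
\[
\frac{|N_0|}{\sigma^2}|G_{xx}|^2\le2\|b_0\|^2+2\|g|_{N_0}\|^2\le C\im G_{xx}.
\]
Hence $|R_{xx}|=|N||G_{xx}|/d\le C|N|/|N_0|\le2C$, with $C$ independent of $\gamma$. This proves \eqref{onevertex}.

\medskip\noindent\textbf{Step 2: from one vertex to most vertices.}
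Let $\nu$ and $\nu'$ be the empirical distributions of the diagonal entries of $G$ and $G'$. They are probability measures on the closed upper half-plane. Let $\dbl$ be the distance between such measures obtained by testing against $1$-Lipschitz functions bounded by $1$. By \eqref{minor} and \eqref{ward}, the matrix $(G_{yy'}-G'_{yy'})_{y,y'\ne x}$ has rank at most $|N|+1$ and norm at most $2d/\eta$. Its trace norm bounds the absolute sum of its diagonal entries, so
\begin{equation}\label{nunu}
\dbl(\nu,\nu')\le\frac{C(|N|+1)d}{n\eta}\le n^{-\varepsilon/5}\qquad\text{if }|N|\le L.
\end{equation}

Give the pairs $(w,\mu)$, consisting of a point and such a measure, the metric $|w-w'|+\dbl(\mu,\mu')$. Let $\mathcal S$ be a deterministic set of pairs, let $\mathcal S^\xi$ be its $\xi$-neighborhood, and let $\beta\ge\xi$. We claim that if $\PP((G_{xx},\nu')\in\mathcal S^\xi\mid\GG')\le\beta$ for every $\GG'$, then
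\begin{equation}\label{transfer}
\#\{y:(G_{yy},\nu)\in\mathcal S\}\le15\beta n\qquad\text{with probability at least }1-e^{-r}.
\end{equation}

Put $\phi=(1-2\xi^{-1}\operatorname{dist}(\cdot,\mathcal S))_+$, $Z=\int\phi(w,\nu)\,d\nu(w)$ and $Z'=\int\phi(w,\nu')\,d\nu'(w)$. By \eqref{nunu},
\[
\chi:=\|Z-Z'\|_r\le C\xi^{-1}n^{-\varepsilon/5}+e^{-L/r}\le n^{-\varepsilon/6},
\]
and the event $\mathcal B=\{\phi(G_{xx},\nu)>0\}$ satisfies $\PP(\mathcal B\mid\GG')\le\beta+e^{-L}\le2\beta$. Since $Z'$ depends only on $\GG'$ and $(2\beta)^{1/(r-1)}\ge1/2$,
\[
\|\one_{\mathcal B}Z\|_{r-1}\le(2\beta)^{1/(r-1)}\|Z'\|_{r}+\chi\le(2\beta)^{1/(r-1)}(\|Z\|_r+3\chi).
\]
By symmetry between the vertices,
\[
\|Z\|_r^r=\E\big[\phi(G_{xx},\nu)Z^{r-1}\big]\le2\beta(\|Z\|_r+3\chi)^{r-1}.
\]
If $\|Z\|_r\ge3r\chi$, this gives $\|Z\|_r\le2e\beta$. Otherwise $\|Z\|_r\le3r\chi\le\beta$. Markov's inequality and $2e^2<15$ now give \eqref{transfer}.

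\medskip\noindent\textbf{Step 3: proof of (a).}
If $\eta<1$, let $\mathcal U$ be the set of measures $\mu$ with $\int\min\{|w-m|,1\}\,d\mu\le c_0/200$. If $\eta=1$, let $\mathcal U$ consist of all probability measures on the closed upper half-plane. Put $C_2=2C_1+4/c_0+2$. Let $\varphi$ be the radial projection onto the disc $\{|w|\le C_2+1\}$, and let $s(\mu)=\int\varphi\,d\mu$, a Lipschitz function of $\mu$. If $\mu$ is within $\xi$ of $\mathcal U$, then either $\eta=1$ or $\mu(|w-m|>c_0/2)\le1/50$. In both cases
\begin{equation}\label{imlow}
\im(z+s(\mu))\ge c_0/4 .
\end{equation}

We apply \eqref{transfer} twice. First take $\mathcal S_1=\{(w,\mu):\mu\in\mathcal U,\ |w|\ge C_2\}$. If $(G_{xx},\nu')\in\mathcal S_1^\xi$, then $d_x<d/2$ or $|R_{xx}|>C_1$. The latter is impossible when $\eta=1$, while for $\eta<1$ we have $\delta\le1/50$. By Chernoff's bound and \eqref{onevertex} with $\gamma=1/2$, the conditional probability is at most $e^{-cd}\le\xi$. Thus, with overwhelming probability,
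\begin{equation}\label{first}
\nu\in\mathcal U\quad\Longrightarrow\quad\nu(|w|\ge C_2)\le15\xi .
\end{equation}

Next take
\[
\mathcal S_2=\Big\{(w,\mu):\ \mu\in\mathcal U,\ \ \mu(|\cdot|\ge C_2)\le15\xi,\ \ \Big|w+\frac1{z+s(\mu)}\Big|\ge\tau\Big\}.
\]
If $(G_{xx},\nu')\in\mathcal S_2^\xi$, then $\nu'$ satisfies \eqref{imlow}, $\nu'(|w|\ge C_2+1)\le16\xi$, and
\begin{equation}\label{far}
\Big|G_{xx}+\frac1{z+s(\nu')}\Big|\ge\tau/2 .
\end{equation}
Fix $\GG'$ with the first two properties. By a union bound and Bernstein's inequality, the following hold outside an event of conditional probability at most $16d\xi+n^{-\varepsilon/6}+Ce^{-cd^{2/3}}\le e^{-2\omega}$. Every $y\in N$ has $|G'_{yy}|\le C_2+1$, the set $N$ contains no linked pair, and
\[
\big||N|-d\big|\le d^{5/6},\qquad\Big|\sum_{y\in N}\varphi(G'_{yy})-d\,s(\nu')\Big|\le d^{5/6}.
\]
In that case \eqref{unlinked} shows that the block $\Gamma=G'_{NN}$ has bounded norm and off-diagonal entries $O(\zeta)$. By \eqref{minor}, $\tilde G_{NN}=\Gamma(I-\frac zdP\Gamma)^{-1}=\Gamma+O(1/d)$ in operator norm. Hence $a^T\tilde Ga=\sum_{y\in N}G'_{yy}+O(1)$, and \eqref{schur} gives
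\[
-1/G_{xx}=z+s(\nu')+O(d^{-1/6}).
\]
In view of \eqref{imlow}, this contradicts \eqref{far}. So \eqref{transfer} applies to $\mathcal S_2$ with $\beta=e^{-2\omega}$.

Combining this with \eqref{first}, we see that with overwhelming probability, if $\nu\in\mathcal U$, then all but $15e^{-2\omega}n$ vertices satisfy $|G_{yy}+1/(z+s(\nu))|<\tau$. At these vertices $\varphi(G_{yy})=G_{yy}$, by \eqref{imlow} and the choice of $C_2$. Averaging gives $s(\nu)=-1/(z+s(\nu))+O(\tau)$, so $s(\nu)=m+O(\tau)$ by \eqref{stab}. Therefore, with overwhelming probability,
\begin{equation}\label{improve}
\nu\in\mathcal U\quad\Longrightarrow\quad\nu(|w-m|>C\tau)\le15e^{-2\omega}.
\end{equation}
Take a union bound over a rectangular grid in $\mathbf S$ of mesh $n^{-4}$ whose top row is $\eta=1$. On the top row, $\nu\in\mathcal U$ holds by definition. By \eqref{ward}, the conclusion of \eqref{improve} at one grid point implies $\nu\in\mathcal U$ at the point below it. The conclusion therefore holds on the whole grid, and on all of $\mathbf S$ after enlarging $C$.

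\medskip\noindent\textbf{Step 4: proof of (b).}
By (a) and \eqref{nunu}, $\delta\le15e^{-2\omega}+Cn^{-\varepsilon/5}\le e^{-\omega}/16$ with overwhelming probability. By \eqref{onevertex}, the probability in (b) is thus $O(n^{-Q}+e^{-cd\omega})$. Finally, $1/n\le\ell$ and
\[
\log(1/\ell)\le C\min\{\log n,d^{3/2}\}\le Cd\min\{(\log n)^{1/3},d^{1/2}\}=o(d\omega).
\]
This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:dense}}

Put $\Psi=(\log n)^4(d^{-1/2}+(n\eta)^{-1/2})\le2/\log n$ and $\Lambda=\max_{x,y}|G_{xy}-m\delta_{xy}|$. By Bernstein's inequality, we may assume that $|\alpha_y-1|\le d^{-1/2}\log n$ for all $y$. For each $x$, let $K=\frac zd\tilde GP$, so that $\tilde G=(I+K)G'$. Consider the condition
\begin{equation}\label{apriori}
|G_{xx}|\le2,\qquad\max_{y,y'}|G'_{yy'}|\le4,\qquad\|K\|_\infty\le1/2\qquad\text{for every }x .
\end{equation}
It holds if $\eta=1$, since then $G,G',\tilde G$ have norm at most $2$ and $\|K\|_\infty\le Cd^{-1/2}$. It also holds if $\Lambda$ is below a small constant. Indeed, \eqref{minor} then gives $\tilde G_{yy'}=m\delta_{yy'}+O(\Lambda)$, so $\|K\|_\infty\le C(\Lambda+1/d)$, and $G'=(I+K)^{-1}\tilde G$. By the grid argument of Step~3, it suffices to show for each fixed $z$ that, with overwhelming probability, \eqref{apriori} implies $\Lambda\le C\Psi$.

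We first handle the mean of $a$. Write $\one=\alpha'\one+v$, where $\one$ is the all-ones vector and $\|v\|_\infty\le Cd^{-1/2}\log n$. Since $\GG'$ has no isolated vertex, $M'\one=(d/\sigma-z)\alpha'\one$. With $\vartheta=(d/\sigma-z)^{-1}=O(d^{-1/2})$, this gives
\[
G'\one=\vartheta\one+G'v,\qquad\one^TG'\one=\vartheta\,\one^T(\one+v)+v^TG'v .
\]
By \eqref{ward} and \eqref{apriori}, $\|G'e_y\|^2\le C/\eta$ and $\|G'\|\le2/\eta$. Hence $h=(p/\sigma)G'\one$ satisfies $\|h\|_\infty\le C(n\eta)^{-1/2}\log n$, and $(p/\sigma)^2\one^TG'\one=O(\Psi)$.

Now write $a/\sigma=X+(p/\sigma)\one$. The entries of $X$ satisfy the assumptions of Lemma~\ref{lem:ld}, and $X_y^2=1/n+(1-2p)X_y/\sigma$. Conditionally on $\GG'$, apply that lemma and Markov's inequality to $(G'X)_y$, $h^TX$, $\sum_yG'_{yy}X_y$ and $\sum_{y\ne y'}G'_{yy'}X_yX_{y'}$. With overwhelming probability, \eqref{apriori} implies that $w=G'a/\sigma$ satisfies
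\[
\|w\|_\infty\le C\Psi,\qquad\sigma^{-2}a^TG'a=\tfrac1n\operatorname{tr}G'+O(\Psi)\qquad\text{for every }x.
\]
Then $\tilde w=\tilde Ga/\sigma=(I+K)w$ also has $\|\tilde w\|_\infty\le C\Psi$. By \eqref{schur}, all off-diagonal entries of $G$ are $O(\Psi)$. By \eqref{minor}, $\tilde G_{yy'}=G_{yy'}-G_{xx}\tilde w_y\tilde w_{y'}$. It follows that $\|K\|_\infty\le C\Psi$ and $G'_{yy}=G_{yy}+O(\Psi)$. With $s=\frac1n\operatorname{tr}G$, we get
\[
\sigma^{-2}a^T\tilde Ga=\sigma^{-2}a^TG'a+\frac zd\,\tilde w^TPw=s+O(\Psi).
\]
Thus $-1/G_{xx}=z+s+O(\Psi)$ for every $x$. Multiplying by $G_{xx}$ and averaging gives $s^2+zs+1=O(\Psi)$. By \eqref{stab}, $s=m+O(\Psi)$, and so $\Lambda\le C\Psi$. Since $R_{xx}=\alpha_xG_{xx}$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:uc}}

The constant $\pi/2$ comes from the following fact. It is an analogue of Godsil's theorem \cite{God} that the path minimizes the least positive adjacency eigenvalue among trees of given order with a perfect matching.

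\begin{lemma}[Gap at zero for trees]\label{lem:tree}
Let $T$ be a set of at most $k$ vertices that induces a tree and is joined to the rest of the graph by at most one edge. Then the principal submatrix $(A-\theta\hat D)_T$ is invertible for all real $\theta$ with $0<|\theta|<\sin\frac\pi{2k}$.
\end{lemma}

\begin{proof}
The case $|T|=1$ is trivial. Since $T$ is bipartite, we may assume that $\theta=\sin t$ with $0<kt<\pi/2$. Put $\mathcal C(0)=\{0\}$, and
\[
\mathcal C(b)=[-\tan b,0)\cup[\cot b,\infty)\qquad(0<b<\pi/2).
\]
If $b+b'<\pi/2$, then $\mathcal C(b)+\mathcal C(b')\subset\mathcal C(b+b')$. This follows from $\tan b+\tan b'\le\tan(b+b')$ and
\[
\cot b-\tan b'=\frac{\cos(b+b')}{\sin b\cos b'}\ge\cot(b+b').
\]
The map
\[
\Phi(s)=\frac{\cos t+s\sin t}{\sin t-s\cos t}
\]
sends $-\tan b$ to $\cot(b+t)$, and $\cot b$ to $-\tan(b+t)$. If $b+t<\pi/2$, its denominator does not vanish on $\mathcal C(b)$, and $\Phi(\mathcal C(b))\subset\mathcal C(b+t)$.

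Root $T$ at a vertex $o$, chosen to be the endpoint of the outgoing edge if there is one. Starting from the leaves, define $s_v=\sum_w\Phi(s_w)$, where $w$ runs over the children of $v$. By induction, $s_v$ is well defined and lies in $\mathcal C(j_vt)$, where $j_v\le k-1$ is the number of proper descendants of $v$.

Suppose $(A-\theta\hat D)_Tf=0$. We claim that $\sum_w(f(w)-\theta f(v))=s_vf(v)\cos t$ for every $v$, again summing over children. If this holds at a child $w$ of $v$, the equation at $w$ reads
\begin{equation}\label{down}
f(v)=(\sin t-s_w\cos t)f(w).
\end{equation}
Hence $f(w)-\theta f(v)=\Phi(s_w)f(v)\cos t$, and the claim follows by induction. The equation at $o$ is $s_of(o)\cos t=0$ if there is no outgoing edge, and $(s_o\cos t-\sin t)f(o)=0$ otherwise. Since $1\le j_o\le k-1$, both coefficients are nonzero. So $f(o)=0$, and $f=0$ by \eqref{down}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
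\emph{Case $|\theta|\ge d^{-5}$.} Let $F'\subset F$ be nonempty, and let $\mathfrak m$ be the maximum of $|f|$ on $(F\cup F^+)\setminus F'$. We find $y\in F'$ with $|f(y)|\le d^5\mathfrak m$. Removing such vertices one at a time, starting from $F'=F$, then proves the lemma.

If some $w\notin F'$ has exactly one neighbor $y$ in $F'$, the eigenvalue equation at $w$ gives $|f(y)|\le2d^2\mathfrak m$.

Otherwise, take the forest consisting of $F'$ and the edges meeting it, and contract each component of the subgraph induced on $F'$ to a point. The result is a forest in which every vertex coming from outside $F'$ has degree at least $2$. A vertex of degree at most $1$ therefore corresponds to a tree $T\subset F'$ joined to the rest of the graph by at most one edge. If $\iota=1$, then $|T|\le k$. If $\iota=2$, the contracted forest has no isolated vertex. It then has at least two leaves, and we can again choose $|T|\le k$.

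By Lemma~\ref{lem:tree}, $\theta$ is at distance at least $\min\{|\theta|,1/d\}\ge d^{-5}$ from the spectrum of $(\hat D^{-1/2}A\hat D^{-1/2})_T$. As $\hat D\ge I$, the inverse of $(A-\theta\hat D)_T$ has norm at most $d^5$. The eigenvalue equation on $T$ gives $\|(A-\theta\hat D)_Tf|_T\|\le\mathfrak m$, so $|f|\le d^5\mathfrak m$ on $T$.

\emph{Case $0<|\theta|<d^{-5}$.} Let $f_F=f\one_F$ and $\mathfrak m=\max_{F^+}|f|$. Every square submatrix of $A$ with columns in $F$ has determinant $0$ or $\pm1$. Indeed, the nonzero terms of the determinant are perfect matchings of a subgraph of the bipartite double cover of a forest. That subgraph is a forest, so it has at most one perfect matching. Cramer's rule for a nonsingular such submatrix of maximal size gives a vector $f_0$, supported on $F$, with
\[
Af_0=Af_F,\qquad\|f_0\|_\infty\le|F|\,\|Af_F\|_\infty .
\]
Since $f_F-f_0$ is supported on $F$ and lies in the kernel of $A$,
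\[
(f_F-f_0)^T\hat Df_F=\theta^{-1}(f_F-f_0)^TAf=0.
\]
Hence $\|f_F\|_\infty\le\|\hat D^{1/2}f_F\|\le\|\hat D^{1/2}f_0\|\le d^{5/2}\|Af_F\|_\infty$, where we used $|F|\le d$. The vector $Af_F=\theta\hat Df-A(f-f_F)$ is supported within distance $1$ of $F$, so $\|Af_F\|_\infty\le d^2|\theta|\,\|f_F\|_\infty+2d^2\mathfrak m$. Altogether,
\[
\|f_F\|_\infty\le d^{-1/2}\|f_F\|_\infty+2d^{9/2}\mathfrak m ,
\]
which gives $\|f_F\|_\infty\le d^5\mathfrak m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

Choose constants $E<E_1<E_2$ and $\gamma\in(0,1/2]$ such that
\begin{equation}\label{choice}
\big(1-\gamma\log(e/\gamma)\big)E/E_2>1-\varepsilon/8 .
\end{equation}
Put $k=\lfloor\pi\sqrt d/(2E_2)\rfloor$ and $\eta_0=\ell^{1-\varepsilon/4}$, and let $\mathbf S_0=\{z\in\mathbf S:\eta\ge\eta_0\}$. For a real orthonormal eigenbasis $(u_i)$ of $H$ with eigenvalues $(\lambda_i)$, define
\[
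\rho_x(z)=\sum_{i:\,0<|\lambda_i|\le E_1}\frac{\eta\,u_i(x)^2}{|\lambda_i-z|^2}\ \le\ \im R_{xx}(z)\ \le\ \frac1\eta .
\]
This does not depend on the basis. Call a vertex $x$
\begin{itemize}
\item \emph{low} if $d_x<\gamma d$;
\item \emph{regular} if $\gamma d\le d_x\le d^2$ and $|R_{xx}|\le C_1+1$ on $\mathbf S_0$;
\item \emph{exceptional} otherwise.
\end{itemize}

\noindent\textbf{Step 1: the vertices that are not regular.}
We construct a random set $Y$, containing all exceptional vertices, such that
\begin{equation}\label{Ysize}
\E|Y|\le n\ell_*^{1-\varepsilon/8}+O(n\ell^2)
\end{equation}
and, with high probability,
\begin{equation}\label{lowbound}
\rho_x(z)\le d^{21k}\qquad\text{for all low }x\in V_\iota\setminus Y\text{ and all }z\in\mathbf S_0 .
\end{equation}
If $d>(\log n)^{10}$, all vertices are regular with overwhelming probability, by Lemma~\ref{lem:dense} and Chernoff's bound. We then let $Y$ be the set of vertices that are not regular. So assume that $d\le(\log n)^{10}$.

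The function $R_{xx}$ is $\ell^{-2}$-Lipschitz on $\mathbf S_0$. Apply Lemma~\ref{lem:sparse}(b) on a net of $O(\ell^{-4})$ points, and note that $\PP(d_x>d^2)\le e^{-d^2}$. This shows that a given vertex is exceptional with probability $O(\ell^Q)$ for every $Q$.

Join two low vertices if their distance is at most $2$, and call the resulting components \emph{clusters}. Chernoff's bound gives
\begin{equation}\label{q}
q:=\PP\big(\mathrm{Bin}(n-5k,p)<\gamma d\big)\le\exp\big(-(1-\gamma\log(e/\gamma)-o(1))d\big)\le e^{-3d/4}.
\end{equation}
Given the edges inside a set of at most $5k$ vertices, any $j$ specified vertices of that set are all low with probability at most $q^j$.

Put $j=\iota k+1$. If $x$ lies in a cluster with at least $j$ vertices, then $x$ lies in a subtree of $\GG$ with at most $2j$ vertices, at least $j$ of which are low. By Cayley's formula, \eqref{q} and \eqref{choice}, this has probability at most
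\[
\sum_{v\le2j}\binom{n-1}{v-1}v^{v-2}p^{v-1}2^vq^j\le(Cd)^{2j}q^j\le\ell_*^{1-\varepsilon/8}.
\]

Let $Y$ consist of the exceptional vertices, the clusters with more than $\iota k$ vertices, and the remaining clusters $F$ for which $F^+$ contains an exceptional vertex. The last group has at most $2k\sum_y|B_2(y)|$ vertices, where $y$ runs over the exceptional vertices and $B_2(y)$ is the ball of radius $2$. We have $\E|B_2(y)|^2\le Cd^4$. By the Cauchy--Schwarz inequality, the expected size of this group is $O(nkd^2\ell^Q)$ for every $Q$. Since $\ell\le\exp(-d^{1/10})$, this proves \eqref{Ysize}.

Suppose that the edges meeting a cluster of size at most $\iota k$ contain a cycle. At least half of the vertices of that cycle lie in the cluster, so its length is at most $4k$. The probability that such a cycle exists is at most $\sum_{v=3}^{4k}(2d)^vq^{v/2}=o(1)$. We may therefore assume that there is none, and also that $|V_2|>2k$.

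Now let $x\in V_\iota\setminus Y$ be low, and let $F$ be its cluster. All vertices of $F^+$ are regular, and $F$ satisfies the assumptions of Lemma~\ref{lem:uc}. If $0<|\lambda_i|\le E_1$, then $f=\hat D^{-1/2}u_i$ solves $Af=\theta\hat Df$ with $\theta=\lambda_i\sigma/d$. Moreover,
\[
0<|\theta|\le\frac{E_1}{\sqrt d}\le\sin\frac\pi{2k}-\frac1d ,
\]
because $\sin\frac\pi{2k}=(E_2+o(1))/\sqrt d$. The lemma gives $u_i(x)^2\le d^{20k+1}\sum_{y\in F^+}u_i(y)^2$. Hence $\rho_x\le d^{20k+1}|F^+|(C_1+1)$. Since $|F^+|\le4kd^4$, this proves \eqref{lowbound}.

\medskip\noindent\textbf{Step 2: summing over the vertices.}
Let $\mu=\frac1n\sum\delta_\lambda$, summed over the eigenvalues of $H_\iota$ with $0<|\lambda|\le E_1$. As $H$ is block diagonal over the components of $\GG$, we have $\mathsf P\mu=\frac1n\sum_{x\in V_\iota}\rho_x$. We show that, with high probability,
\begin{equation}\label{poisson}
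\mathsf P\mu(z)=\im m(z)+o(1)\qquad\text{uniformly for }|\mathrm{Re}\,z|\le E,\quad\ell^{1-\varepsilon/2}\le\eta\le\ell^{1-\varepsilon}.
\end{equation}

By \eqref{Ysize} and Markov's inequality, $|Y|\le n\eta_0$ with high probability. So $Y$ contributes at most $\eta_0/\eta\le\ell^{\varepsilon/4}$. There are at most $ne^{-d/2}$ low vertices with high probability. By \eqref{lowbound}, those outside $Y$ contribute at most $e^{-d/2}d^{21k}=o(1)$.

For a regular vertex $x$, we have $\sum_{i:\lambda_i=0}u_i(x)^2\le\eta_0\im R_{xx}(i\eta_0)\le C\eta_0$. Therefore
\[
0\le\im R_{xx}(z)-\rho_x(z)\le\frac{C\eta_0}\eta+\frac\eta{(E_1-E)^2}=o(1).
\]
With high probability, all but $o(n)$ vertices are regular, lie in $V_\iota$ and satisfy $|\alpha_x-1|\le d^{-1/4}$. By Lemma~\ref{lem:sparse}(a) or Lemma~\ref{lem:dense}, all but $o(n)$ of these have $R_{xx}=m+o(1)$, uniformly in $z$. The other regular vertices have $\rho_x\le C_1+1$. This proves \eqref{poisson}.

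\medskip\noindent\textbf{Step 3: counting eigenvalues.}
Let $J\subset[-E,E]$ have length between $\ell^{1-\varepsilon}$ and $2\ell^{1-\varepsilon}$. Apply Lemma~\ref{lem:smooth} to $\mu$ and to $\msc$, with $\eta=\ell^{1-\varepsilon/2}$. Then $\eta'=o(|J|)$, and both $\eta$ and $\eta'$ lie in the range of \eqref{poisson}. Since $\mathsf P\msc=\im m$, we get
\[
\mathcal N_\iota(J)/n=\mu(J)=\msc(J)+o(|J|)
\]
uniformly in $J$. Longer intervals are disjoint unions of such intervals, and $\msc(J)\ge c|J|$ for $J\subset[-E,E]$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:deloc}}

The hypothesis says that $\ell_*\le n^{-1-\varepsilon}$. Hence $\ell=1/n$ and $\eta_0=n^{-1+\varepsilon/4}$. Since $(1+\varepsilon)(1-\varepsilon/8)>1$, \eqref{Ysize} shows that $Y$ is empty with high probability. If $d>2\log n$, there are no low vertices with high probability, because $ne^{-3d/4}\to0$. If $d\le2\log n$, then $d^{21k}=n^{o(1)}$. In both cases, \eqref{lowbound} and the definition of regular vertices give $\rho_x(z)\le n^{o(1)}$ for all $x\in V_\iota$ and $z\in\mathbf S_0$. For a unit eigenvector $u$ of $H_\iota$ with eigenvalue $\lambda\in[-E,E]\setminus\{0\}$, we conclude that
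\[
|u(x)|^2\le\eta_0\,\rho_x(\lambda+i\eta_0)\le n^{-1+\varepsilon}
\]
for every $x\in V_\iota$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

For $\iota=2$ we use the tuning forks of \cite[Section 1.5]{ADK}, with paths in place of stars.

\begin{lemma}[Localized eigenvectors]\label{lem:paths}
Suppose that $n\ell_*^{1+\varepsilon/2}\ge1$. With high probability, some eigenvalue of $H_\iota$ in $(0,E]$ has at least $n\ell_*^{1+o(1)}$ eigenvectors with pairwise disjoint supports of size $O(\sqrt d)$.
\end{lemma}

\begin{proof}
The assumption implies that $d=O((\log n)^{2/3})$ and that $n\ell_*^{1+o(1)}\to\infty$. In this proof, let $k$ be the least positive even integer with $\frac d\sigma\sin\frac\pi{2(k-1)}\le E$. Then $k=(1+o(1))\pi\sqrt d/(2E)$. Recall that a solution of $Af=\theta\hat Df$ gives the eigenvector $\hat D^{1/2}f$ of $H$, with eigenvalue $\theta d/\sigma$.

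Let $\iota=1$. On a component that is a path $y_0,\dots,y_{k-1}$, put $f(y_j)=\cos(j\psi)$ with $\psi=\frac\pi2-\frac\pi{2(k-1)}$. Since $(k-1)\psi\in\pi\mathbb Z$, this is a solution with $\theta=\cos\psi=\sin\frac\pi{2(k-1)}$. The number $X$ of such components satisfies
\[
\E X=\frac{n!}{2(n-k)!}\,p^{k-1}(1-p)^{kn-O(k^2)}=n\ell_*^{1+o(1)},\qquad\E X(X-1)\le(1-p)^{-k^2}(\E X)^2 .
\]
As $pk^2\to0$, Chebyshev's inequality gives $X\ge\E X/2$ with high probability.

Let $\iota=2$. Split $[n]$ into two sets $W_1,W_2$ whose sizes differ by at most one, and condition on the subgraph induced on $W_1$. With high probability it has a component $\mathcal K$ with at least $n/4$ vertices. A \emph{leg} at $v\in\mathcal K$ is a path $v,y_1,\dots,y_k$ in which the $y_j$ lie in $W_2$ and have no other incident edges. Distinct legs are disjoint in $W_2$. A \emph{fork} is a pair of distinct legs at the same vertex.

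Given a fork, put $f(y_j)=\sin(j\psi)$ on one leg, $f(y_j)=-\sin(j\psi)$ on the other, and $f=0$ elsewhere, where $\psi=\frac\pi2-\frac\pi{2k}$. The contributions at $v$ cancel, and $\cos(k\psi)=0$. So $f$ is a solution with $\theta=\sin\frac\pi{2k}$, which gives an eigenvalue in $(0,E]$. The number $X$ of forks satisfies
\[
\E X=|\mathcal K|\,\frac{|W_2|!}{2(|W_2|-2k)!}\,p^{2k}(1-p)^{2kn-O(k^2)}=n\ell_*^{1+o(1)}.
\]
Let $X_1$ count the ordered pairs of distinct forks with a common leg. Such a pair is determined by the first fork, a choice of one of its legs, and a third leg at the same vertex. Hence
\[
\E X_1\le2d^k(1-p)^{k(n-3k-1)}\,\E X=o(\E X).
\]
The expected number of ordered pairs without a common leg is at most $(1-p)^{-4k^2}(\E X)^2$. By the inequalities of Chebyshev and Markov, with high probability $X\ge\E X/2$ and $X_1\le\E X/4$. Then at least $\E X/4$ forks share no leg with any other fork. Finally, $\mathcal K\subset V_2$ with high probability, since $|V_2|=n-o(n)$.
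\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (a), we may treat two cases along subsequences. Suppose first that $n\ell^{1+\varepsilon/2}\le1$. By Theorem~\ref{thm:law}, with high probability some interval $J\subset[-E,E]$ of length $\ell^{1+\varepsilon}$ has $\mathcal N_\iota(J)\ge1$, whereas $n\msc(J)\le n|J|\le\ell^{\varepsilon/2}$.

Otherwise $\ell=\ell_*$, and Lemma~\ref{lem:paths} applies. An interval $J\subset[-E,E]$ of length $\ell^{1+\varepsilon}$ that contains the eigenvalue from that lemma satisfies
\[
\mathcal N_\iota(J)\ge n\ell^{1+\varepsilon/2}\ge\ell^{-\varepsilon/2}\,n\,\msc(J).
\]

In (b), the hypothesis says that $\ell_*\ge n^{-1+\varepsilon}$. Hence $n\ell_*^{1+\varepsilon/2}\ge1$, and Lemma~\ref{lem:paths} provides the eigenvector.
\end{proof}

\end{document}
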